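\documentclass[aps,pra]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newcommand{\identity}{\mathbbm{1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}_{\text{EA*}}}
\newcommand{\cC}{\mathcal{C}_{\text{EA*}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Superadditivity of Hadamard Channels With Unreliable Entanglement Assistance\\
and of Entanglement-Breaking Channels With Limited Assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}


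\begin{abstract}
Entanglement-breaking channels and their complements, the Hadamard channels, are the standard classes with single-letter capacity formulas. The first class is solved when entanglement assistance is unreliable, and the second when it is limited. We show that the single-letter formulas can fail in both remaining cases. For Hadamard channels with unreliable assistance, the largest weighted sum $\beta R+R'$ of the guaranteed and excess rates is single-letter whenever $0\le\beta\le 2$. For every $\beta>2$, there are Hadamard channels that exceed the single-letter value by arbitrarily many bits. With limited assistance, there are measurement channels for which coding over two uses beats Shor's formula by a small constant fraction of the number of output bits. These examples have very high dimension and come from a general embedding. Up to any prescribed error, the classical capacity of any finite-dimensional channel can be read from the capacity region of a Hadamard channel, and its regularized minimum output entropy from the limited-entanglement capacity of a measurement channel.
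\end{abstract}

\maketitle

\section{Introduction}

With a perfect and unlimited supply of shared entanglement, the classical capacity of every quantum channel has a single-letter formula \cite{BSST}. Two models describe an imperfect supply. In Shor's model of \emph{limited} assistance, Alice and Bob may consume only $P$ ebits per channel use \cite{Shor04}. In the model of \emph{unreliable} assistance, due to Pereg, Deppe and Boche \cite{PDB}, the entanglement may never reach Bob, and Alice is not told. Bob then decodes at a guaranteed rate $R$ in any event, and at a further excess rate $R'$ if the entanglement has arrived.

In both models, the general capacity formula involves arbitrarily many channel uses. Both contain unassisted communication as an extreme case, where Hastings showed that the one-use formula can fail \cite{Hastings}. Complete solutions have therefore been sought within the classes for which the unassisted problem is solved. The two standard classes are the entanglement-breaking channels \cite{Shor02} and their complements, the Hadamard channels \cite{KMNR}.

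Each class has been solved in one of the two models. Br\'adler, Hayden, Touchette and Wilde single-letterized the tradeoff between bits, qubits and ebits for Hadamard channels, which includes limited assistance \cite{BHTW}. Pereg proved that one-use quantum superposition coding is optimal for entanglement-breaking channels with unreliable assistance \cite{Pereg}. One would expect the other two combinations to be single-letter as well. We show that neither is (see Table~\ref{tab}).

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{lcccc}
 & No assistance & Perfect & Unreliable & Limited\\ \hline
Entanglement breaking & yes \cite{Shor02} & yes \cite{BSST} & yes \cite{Pereg} & \textbf{no} (Theorem~\ref{thm:EB})\\
Hadamard & yes \cite{KMNR} & yes \cite{BSST} & \textbf{no} (Theorem~\ref{thm:Had}) & yes \cite{BHTW}\\
\end{tabular}
\end{ruledtabular}
\caption{Does the one-use formula give the capacity of every channel in the class?}
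\label{tab}
\end{table}

The closest earlier result is due to Zhu, Zhuang and Shor \cite{ZZS}. They found a channel whose unassisted capacity is single-letter, while its limited-entanglement capacity is not. Their channel lets Alice switch to a Hastings-type channel, so it is neither entanglement breaking nor Hadamard. More recently, Cheng and Berta \cite{ChengBerta} found superadditivity of a R\'enyi information under perfect assistance, which concerns error exponents rather than capacity. Without assistance, additivity is now known for all qubit-input channels \cite{ZhenWang}, while unbounded violations occur in high dimension \cite{CLW}.

We prove three results.
\begin{enumerate}
\item For Hadamard channels with unreliable assistance, there is a sharp threshold. The maximum of $\beta R+R'$ is single-letter for the whole class if $0\le\beta\le2$. For each $\beta>2$, the error of the single-letter formula is unbounded over the class.
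\item With limited assistance, entanglement between channel uses can increase the rate of an entanglement-breaking channel. This happens even when the output is classical, and the gain can be proportional to the number of output bits.
\item Both problems contain a general regularized problem. Given an arbitrary channel $\Phi$, we construct a Hadamard channel whose region determines the classical capacity of $\Phi$ to any desired accuracy. Its complement is a measurement channel, whose limited-entanglement capacity similarly determines the regularized minimum output entropy of $\Phi$.
\end{enumerate}

The main technical step is an entropy inequality for this construction, whose error per channel use does not depend on the blocklength. It builds on decoupling by random measurements \cite{SVW,HOW,BFW}. The nonadditivity that we feed into the construction is of a known type \cite{HaydenWinter,Hastings,CollinsYoun,CLW}. The new point is that it can be placed inside these two classes.

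\subsection*{An Informal Picture}

Take any noisy channel $\Phi$, and give Alice an additional input register $K$. The new channel measures $K$ together with the environment of $\Phi$, in a random basis. Bob receives the outcome along with the output of $\Phi$.

If Alice's input is pure, then Bob's state given the outcome is pure too. Since the environment has been measured completely, the new channel is Hadamard. If $K$ holds halves of ebits instead, it acts as a pad. The outcome then looks like pure noise to a receiver who lacks the other halves, and he faces the original channel $\Phi$. A receiver who has the other halves gains one bit for each qubit of $K$.

When $K$ is long, this gain is too large for Alice to give up. She must keep the pad in place, and her guaranteed message must go through $\Phi$.

\section{Coding with Unreliable or Limited Assistance}

\subsection{Notation, Information Measures, and Quantum Channels}

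All systems are finite dimensional, and $\log$ is to base $2$. We write $H$ for the von Neumann entropy, $I$ for the mutual information, $h_2$ for the binary entropy, and $\pi_A$ for the maximally mixed state on a system $A$ of dimension $d_A$. The \emph{entropy deficit} of $A$ given $L$ is
\begin{align}
\Delta(A|L)=\log d_A-H(A|L)=D(\rho_{AL}\,\|\,\pi_A\otimes\rho_L)\,,
\end{align}
and $\Delta(A)=\log d_A-H(A)$. The deficit lies in $[0,2\log d_A]$, obeys the chain rule, and cannot increase under a channel on $L$.

A channel $\cN_{A\to B}$ has an isometric extension $V:A\to BE$. Keeping $E$ rather than $B$ defines the complementary channel $\cN^c$. A channel is \emph{entanglement breaking} if it has the form $\rho\mapsto\sum_y\bra{a_y}\rho\ket{a_y}\proj{e_y}$, with $\sum_y\proj{a_y}=\identity$ and unit vectors $\ket{e_y}$ \cite{HSR}. This includes every \emph{measurement channel}, whose output is the classical outcome of a POVM. A channel is \emph{Hadamard} if its complement is entanglement breaking. Up to an isometry on $B$, it then has the extension
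\begin{align}
V=\sum_y \ket{y}_B\ket{e_y}_E\bra{a_y}\,,\qquad \{\ket y\}\text{ orthonormal}.
\label{eq:HadV}
\end{align}

We denote the Holevo information by $\chi(\cN)$, so that the unassisted capacity is $C(\cN)=\sup_n\frac1n\chi(\cN^{\otimes n})$ \cite{HSW}. For $0\le\lambda\le1$, let
\begin{align}
g_\lambda(\cN,\rho)=H(\cN(\rho))-\lambda H(\rho)\,,\qquad g_\lambda(\cN)=\min_\rho g_\lambda(\cN,\rho)\,.
\end{align}
The minimum output entropy is $H_{\min}=g_0$. Its regularization is $H^\infty_{\min}(\cN)=\inf_n\frac1nH_{\min}(\cN^{\otimes n})$.

An input ensemble $\{p_X(x),\rho_A^x\}$, with purifications $\psi^x_{GA}$, defines the state $\sum_xp_X(x)\proj x\otimes V\psi^x_{GA}V^\dagger$ on $XGBE$. With $H(A|X)=\sum_xp_X(x)H(\rho^x_A)$, purity gives
\begin{align}
I(G;B|X)&=H(A|X)+H(B|X)-H(E|X)\,,\label{eq:IGB}\\
I(XG;B)&=H(A|X)+H(B)-H(E|X)\,.\label{eq:IXGB}
\end{align}

\subsection{Coding and Channel Capacity}

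\begin{definition}[\cite{PDB}]
In a code with unreliable assistance, Alice and Bob are meant to share a state on $T_AT_B$. Alice maps $T_A$ to $n$ channel inputs, according to two messages of rates $R$ and $R'$. One decoder must recover the first message from $B^n$, and another must recover both messages from $B^nT_B$. The capacity region $\cC(\cN)$ is the closure of the set of pairs $(R,R')$ for which both error probabilities can be made to vanish as $n\to\infty$.
\end{definition}

By \cite[Theorem 5]{PDB}, $\cC(\cN)$ is the closure of $\bigcup_n\frac1n\cR(\cN^{\otimes n})$, where
\begin{align}
\cR(\cN)=\bigcup_{\{p_X,\rho^x\}}\big\{(R,R'):\ 0\le R\le I(X;B),\ \ 0\le R'\le I(G;B|X)\big\}\,.
\label{eq:region}
\end{align}
In \cite{PDB,Pereg}, the states $\psi^x$ are produced by local encoders from one shared state. That gives the same union. In one direction, share $\bigotimes_x\psi^x$ and let the encoder select a factor. In the other, purify and apply data processing. The set \eqref{eq:region} is convex \cite{Pereg}, and it is compact because the alphabet of $X$ can be bounded \cite{PDB}.

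We describe the two regions by their support functions. For $\beta\ge0$, define
\begin{align}
S_\beta(\cN)&=\max_{\{p_X,\rho^x\}}\big[\beta I(X;B)+I(G;B|X)\big]\,,\\
S^\infty_\beta(\cN)&=\max_{(R,R')\in\cC(\cN)}(\beta R+R')=\sup_n\tfrac1nS_\beta(\cN^{\otimes n})\,.
\end{align}
Here $\beta$ is the value of a guaranteed bit, measured in excess bits. For $\beta\le1$, both quantities equal the capacity with perfect assistance. By \eqref{eq:IGB},
\begin{align}
S_\beta(\cN)=\max_{\{p_X,\rho^x\}}\Big[\beta H(B)-\sum_xp_X(x)\,\ell_\beta(\cN,\rho^x)\Big]\,,
\label{eq:Sell}
\end{align}
where
\begin{align}
\ell_\beta(\cN,\rho)=(\beta-1)H(\cN(\rho))+H(\cN^c(\rho))-H(\rho)\,.
\end{align}

With limited assistance, the entanglement always arrives, but at most $P$ ebits may be consumed per channel use. The capacity is $C_P(\cN)=\sup_n\frac1nC^{(1)}_{nP}(\cN^{\otimes n})$ \cite{Shor04,DHW}, where Shor's one-use formula is
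\begin{align}
C^{(1)}_P(\cN)=\max\big\{I(XG;B):\ H(A|X)\le P\big\}\,.
\end{align}
If an ebit is priced at $\kappa\geq0$ bits, the corresponding support function is
\begin{align}
T_\kappa(\cN)=\max_{P\ge0}\big[C_P^{(1)}(\cN)-\kappa P\big]=\max_{\{p_X,\rho^x\}}\big[I(XG;B)-\kappa H(A|X)\big]\,.
\end{align}

\section{Results}

\subsection{Hadamard Channels with Unreliable Assistance}

\begin{theorem}
\label{thm:Had}
(a) Let $\cN$ be a Hadamard channel and $0\le\beta\le2$. Then, for every channel $\cN'$,
\begin{align}
S_\beta(\cN\otimes\cN')=S_\beta(\cN)+S_\beta(\cN')\,.
\end{align}
In particular, $S_\beta^\infty(\cN)=S_\beta(\cN)$.

(b) For every $\beta>2$ and $\Gamma>0$, there is a Hadamard channel $\cH$ with
\begin{align}
S^\infty_\beta(\cH)\ \ge\ S_\beta(\cH)+\Gamma\,.
\end{align}
In particular, $\cC(\cH)$ is strictly larger than $\cR(\cH)$.
\end{theorem}

The threshold $\beta=2$ is the exchange rate of superdense coding: a noiseless qubit carries either one guaranteed bit or two excess bits. Part (a) is proved in Section~\ref{sec:add}. Part (b) and the next two theorems are proved in Section~\ref{sec:proofs}.

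\subsection{Entanglement-Breaking Channels with Limited Assistance}

\begin{theorem}
\label{thm:EB}
For every $0<\kappa<1$, there is a constant $c>0$ with the following property. There are measurement channels $\cM$ with arbitrarily large outcome sets $\cZ$, each with an entanglement rate $P$, such that
\begin{align}
\tfrac12C^{(1)}_{2P}(\cM^{\otimes2})-\kappa P\ \ge\ T_\kappa(\cM)+c\log|\cZ|\,.
\label{eq:EBmain}
\end{align}
Consequently,
\begin{align}
C_P(\cM)\ge C_P^{(1)}(\cM)+c\log|\cZ|\qquad\text{and}\qquad\tfrac12T_\kappa(\cM^{\otimes2})\ge T_\kappa(\cM)+c\log|\cZ|\,.
\end{align}
\end{theorem}

\begin{remark}
The range of $\kappa$ cannot be enlarged. The quantity $T_0$ is the capacity with perfect assistance. For $\kappa\ge1$ we have $T_\kappa=\chi$, by \eqref{eq:IXGB} and refinement of the ensemble into pure states. Both are additive for entanglement-breaking channels \cite{BSST,Shor02}.
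\end{remark}

\begin{remark}
Pereg's theorem \cite{Pereg} therefore depends on the entanglement being free of charge. If the constraint $H(A|X)\le P$ is added to \eqref{eq:region}, then $R+R'\le C_P^{(1)}$. However, the pair $(0,C_P)$ is achievable with $P$ unreliable ebits per use.
\end{remark}

\subsection{Embedding an Arbitrary Channel}
\label{sec:construction}

Let $\Phi_{A\to B}$ be any channel, with an isometric extension $V:A\to BF$ whose environment $F$ consists of $f$ qubits. Let $K$ be a register of $P$ qubits, which we call the pad. Put $Q=FK$ and $q=2^{f+P}$.

The $q^2-1$ nontrivial Pauli operators on $Q$ can be partitioned into $q+1$ maximal commuting classes, and the joint eigenbases of these classes are mutually unbiased \cite{BBRV}. Let $\{\ket z\}_{z\in\cZ}$ be the set of all their vectors, so $|\cZ|=q(q+1)$. The \emph{unbiased measurement} on $Q$ is the POVM $\{\frac1{q+1}\proj z\}$. It picks one of the bases at random, and reports both the basis and the result.

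\begin{definition}
On an input $AK$, apply $V$ to $A$, and then apply the unbiased measurement to $FK$, with outcome $Z$. The channel $\cH=\cH_{\Phi,P}$ outputs $ZB$. The channel $\cM=\cM_{\Phi,P}$ outputs $Z$ alone.
\end{definition}

With $L_z=(q+1)^{-1/2}\bra z_{FK}(V\otimes\identity_K)$, the isometry $\sum_zL_z\otimes\ket z\ket z$ extends both channels. They are thus complementary. Since $\cM$ is a measurement channel, $\cH$ is Hadamard.

\begin{theorem}
\label{thm:embed}
For every channel $\Phi$, every $\delta>0$, and all sufficiently large $P$,
\begin{align}
C(\Phi)\ \le\ \max\big\{R:(R,P)\in\cC(\cH_{\Phi,P})\big\}\ \le\ C(\Phi)+\delta
\label{eq:embH}
\end{align}
and
\begin{align}
P-H^\infty_{\min}(\Phi)\ \le\ C_P(\cM_{\Phi,P})\ \le\ P-H^\infty_{\min}(\Phi)+\delta\,.
\label{eq:embM}
\end{align}
\end{theorem}

Theorem~\ref{thm:embed} and both counterexamples follow from bounds that hold at every blocklength. To state them, define
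\begin{align}
J_\beta(\Phi)&=\max_{\{p_X,\rho^x\}}\big[\beta I(X;B)+H(B|X)+H(A|X)\big]\,,\label{eq:J}\\
P_0(f,\lambda,\delta)&=2\Big(4f+2+\frac2\delta\Big)\max\Big\{\frac1\lambda,\frac{2f+1}\delta\Big\}\,.\label{eq:P0}
\end{align}

\begin{proposition}
\label{prop:main}
Fix $\Phi$ and $\delta>0$.

(a) Let $0<\kappa<1$, $\lambda=1-\kappa$, and $P\ge P_0(f,\lambda,\delta)$. Then, for all $n$,
\begin{align}
T_\kappa(\cM^{\otimes n})&\le n\lambda P-g_\lambda(\Phi^{\otimes n})+n\delta\,,\label{eq:Tup}\\
C^{(1)}_{nP}(\cM^{\otimes n})&\ge nP-H_{\min}(\Phi^{\otimes n})\,.\label{eq:Clow}
\end{align}

(b) Let $\beta>2$. If $P$ exceeds a bound that depends only on $\Phi$, $f$, $\beta$ and $\delta$, then for all $n$,
\begin{align}
\big|S_\beta(\cH^{\otimes n})-nP-J_\beta(\Phi^{\otimes n})\big|\le n\delta\,.
\label{eq:SJ}
\end{align}
\end{proposition}

For the counterexamples, we apply the proposition to the following channels.

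\begin{lemma}
\label{lem:seed}
For every $0<\lambda<1$, there are $\gamma>0$ and an integer $a$ such that the following holds. For each $m\ge1$, there are a channel $\Phi$ with at most $2^{am}$ Kraus operators and a pure state $\Omega$ of two inputs, such that
\begin{align}
\tfrac12H\big(\Phi^{\otimes2}(\Omega)\big)\le g_\lambda(\Phi)-\gamma m\,,
\label{eq:seed}
\end{align}
and both marginals of $\Omega$ maximize the output entropy of $\Phi$.
\end{lemma}

Lemma~\ref{lem:seed} adapts a known free-group construction. Its proof is in Appendix~\ref{app:seed}.

\section{Analysis}

\subsection{Additivity up to the Threshold}
\label{sec:add}

We prove Theorem~\ref{thm:Had}(a). Product ensembles give the inequality ``$\ge$''. Since $S_\beta=S_1$ for $\beta\le1$, we may assume that $\nu=\beta-1$ lies in $[0,1]$.

Let $\rho_{AA'}$ be an input of $\cN\otimes\cN'$, purified by $G$. Apply \eqref{eq:HadV} to $A$, and an isometric extension $A'\to B'E'$ of $\cN'$ to $A'$. Let $Y$ be the result of measuring $B$ in the basis $\{\ket y\}$. This is the same as applying the POVM $\{\proj{a_y}\}$ to $A$. It induces an ensemble $\{p_Y(y),\rho^y_{A'}\}$ with average $\rho_{A'}$. We claim that
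\begin{align}
\ell_\beta(\cN\otimes\cN',\rho_{AA'})\ \ge\ \ell_\beta(\cN,\rho_A)+\sum_yp_Y(y)\,\ell_\beta(\cN',\rho^y_{A'})\,.
\label{eq:claim}
\end{align}

Put $s=H(AA')-H(A'|Y)$. Data processing gives $H(A'|A)\le H(A'|Y)$, hence $s\le H(A)$. Since $E$ can be prepared from $Y$, data processing also gives
\begin{align}
H(EE')-H(E'|Y)\ge H(E)\,.
\label{eq:add1}
\end{align}
Given $Y$, the remaining systems are in a pure state. Therefore,
\begin{align}
H(BB')-H(B'|Y)&=I(Y;EE'G)\ge I(Y;EG)=H(BA')-H(A'|Y)\nonumber\\
&=s-H(E|BA')\ \ge\ s-H(E|B)\ =\ s+H(B)-H(A)\,.
\label{eq:add2}
\end{align}
By \eqref{eq:add1} and \eqref{eq:add2}, the left side of \eqref{eq:claim} minus the sum over $y$ is at least
\begin{align}
\nu\big[H(B)-H(A)\big]+H(E)-(1-\nu)s\ \ge\ \nu H(B)+H(E)-H(A)\,.
\end{align}
The last step uses $\nu\le1$ and $s\le H(A)$. This proves \eqref{eq:claim}.

Now apply \eqref{eq:claim} to every member of an ensemble for $\cN\otimes\cN'$, and use $H(BB')\le H(B)+H(B')$ in \eqref{eq:Sell}. The objective is then at most the sum of the objectives of an ensemble for $\cN$, labeled by $X$, and an ensemble for $\cN'$, labeled by $(X,Y)$. \qed

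\subsection{The Unbiased Measurement}

We need three estimates. The third is a version of the extractor bound of \cite{BFW}, stated in terms of the von Neumann entropy.

\begin{lemma}
\label{lem:mub}
Apply the unbiased measurement to the system $Q$ of an arbitrary state $\rho_{QL}$. Then
\begin{align}
\Delta(Z|L)&\le\tfrac12\Delta(Q|L)\,,\label{eq:m1}\\
\Delta(Z)&\le\frac{\Delta(Q)+1}{\ln q}\,,\label{eq:m2}\\
\tfrac12\big\|\rho_{ZL}-\pi_Z\otimes\rho_L\big\|_1&\le\frac{\Delta(Q|L)+1}{\log q}\,.\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
Let $Z_u$ be the result of measuring in the $u$th basis, so that
\begin{align}
\Delta(Z|L)=\frac1{q+1}\sum_u\Delta(Z_u|L)\,.
\label{eq:avg}
\end{align}
For two unbiased bases, the uncertainty relation with quantum memory \cite{BCCRR} states that $H(Z_u|L)+H(Z_v|L)\ge\log q+H(Q|L)$. Equivalently, $\Delta(Z_u|L)+\Delta(Z_v|L)\le\Delta(Q|L)$. Averaging over pairs gives \eqref{eq:m1}.

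By unbiasedness, traceless operators that are diagonal in different bases are orthogonal in the Hilbert--Schmidt inner product. Bessel's inequality gives
\begin{align}
\sum_z\bra z(\rho_Q-\pi_Q)\ket z^2\le\Tr(\rho_Q-\pi_Q)^2\le r\,,
\end{align}
where $r$ is the largest eigenvalue of $\rho_Q$. Hence
\begin{align}
\Delta(Z)\le\log\Big(|\cZ|\sum_zp_Z(z)^2\Big)\le\log(1+r)\le r\log e\,.
\end{align}
Also, $H(Q)\le1+(1-r)\log q$, that is, $r\log q\le\Delta(Q)+1$. This proves \eqref{eq:m2}.

For \eqref{eq:m3}, choose an optimal test $\sum_z\proj z_Z\otimes M_z$ with $0\le M_z\le\identity_L$. The trace distance equals $\Tr(\rho_{QL}W)$, where
\begin{align}
W=\frac1{q+1}\sum_uW_u\,,\qquad W_u=\sum_{z\text{ in basis }u}\big(\proj z_Q-\pi_Q\big)\otimes M_z\,.
\end{align}
Each $W_u$ is a difference of two operators between $0$ and $\identity$, so $\|W_u\|\le1$ and $\|W\|\le1$. Moreover, $\Tr_QW_u=0$, and $\Tr_Q(W_uW_v)=0$ for $u\ne v$. With $\sigma=\pi_Q\otimes\rho_L$, it follows that $\Tr(\sigma W)=0$ and $\Tr(\sigma W^2)\le1/(q+1)$.

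For $|w|\le1$, the exponential series gives $q^w\le1+w\ln q+qw^2$. Thus $\Tr(\sigma q^W)\le2$. Measure $W$, and apply data processing and the classical variational formula for the relative entropy. This yields
\begin{align}
(\log q)\,\Tr(\rho_{QL}W)\le D(\rho_{QL}\|\sigma)+\log\Tr(\sigma q^W)\le\Delta(Q|L)+1\,.
\end{align}
\end{proof}

\subsection{Removing the Pad}

The next lemma replaces one use of $\cH$ by one use of $\Phi$, in the presence of any other channel. Its error does not depend on that channel or on its dimensions.

\begin{lemma}
\label{lem:pad}
Let $0<\lambda\le1$, $\delta>0$, and $P\ge P_0(f,\lambda,\delta)$. For every channel $\cN'_{A'\to B'}$ and every state $\rho_{AKA'}$, there is an ensemble $\{p_Y(y),\rho^y_{AA'}\}$ with average $\rho_{AA'}$ such that
\begin{align}
g_\lambda(\cH\otimes\cN',\rho)\ \ge\ \log|\cZ|-\lambda P-\delta+\sum_yp_Y(y)\,g_\lambda(\Phi\otimes\cN',\rho^y)\,.
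\label{eq:pad}
\end{align}
\end{lemma}

\begin{proof}
Let
\begin{align}
t=\Delta(K|AA')\,,\qquad\epsilon=\frac{t+2f+1}{\log q}\,.
\end{align}
We compare $\cH$ with a modified process. Just before the measurement, this process applies to $F$ a uniformly random Pauli operator $\Sigma$, which takes $4^f$ values. Call the outcome $Y$.

When $\Sigma$ is ignored, $F$ has been replaced by $\pi_F$. Then $Y$ is the outcome of a POVM on $K$ alone. We take $\{p_Y(y),\rho^y_{AA'}\}$ to be the ensemble that this POVM induces. The state of $BB'$ given $Y=y$ is $(\Phi\otimes\cN')(\rho^y)$.

A fixed Pauli operator permutes the vectors of each basis, up to phases. Given $\Sigma$, the state of $YBB'$ is therefore the true output state of $ZBB'$, with the outcomes relabeled. Hence
\begin{align}
H(ZBB')=H(YBB'|\Sigma)=\log|\cZ|-\Delta(Y)+H(BB'|Y)-I(\Sigma;YBB')\,.
\label{eq:split}
\end{align}
We bound the two error terms, and then the input entropy.

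First, apply \eqref{eq:m2} to $\pi_F\otimes\rho_K$. Since $\Delta(K)\le t$, we obtain
\begin{align}
\Delta(Y)\le2\epsilon\,.
\label{eq:e1}
\end{align}

Second, before the measurement we have
\begin{align}
\Delta(Q|BB')=\Delta(F|BB')+\Delta(K|FBB')\le2f+t\,,
\end{align}
because $FBB'$ is obtained from $AA'$ by a channel. By \eqref{eq:m3}, the state of $\Sigma YBB'$ is within trace distance $\epsilon$ of $\pi_\Sigma\otimes\pi_Y\otimes\rho_{BB'}$. The Alicki--Fannes--Winter inequality \cite{Winter16} states that, for two states at trace distance at most $\epsilon\le1$, the conditional entropies of $\Sigma$ differ by at most $2\epsilon\log d_\Sigma+(1+\epsilon)h_2\big(\frac\epsilon{1+\epsilon}\big)$. Using $h_2(x)\le2\sqrt{x(1-x)}$, we get
\begin{align}
I(\Sigma;YBB')\le4f\epsilon+2\sqrt\epsilon\,.
\label{eq:e2}
\end{align}
For $\epsilon>1$ this bound is trivial, since $H(\Sigma)=2f$.

Third, apply \eqref{eq:m1} to $\pi_F\otimes\rho_{KAA'}$, with $L=AA'$. This gives $I(Y;AA')\le\Delta(Y|AA')\le t/2$. Therefore,
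\begin{align}
H(AKA')=H(AA')+P-t\le H(AA'|Y)+P-\frac t2\,.
\label{eq:e3}
\end{align}

Combining \eqref{eq:split}, \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:e3}, we find
\begin{align}
g_\lambda(\cH\otimes\cN',\rho)\ge\log|\cZ|-\lambda P+\sum_yp_Y(y)\,g_\lambda(\Phi\otimes\cN',\rho^y)+\frac{\lambda t}2-(4f+2)\epsilon-2\sqrt\epsilon\,.
\end{align}
Finally, $2\sqrt\epsilon\le\delta/2+2\epsilon/\delta$ and $\log q\ge P_0(f,\lambda,\delta)$. Thus
\begin{align}
(4f+2)\epsilon+2\sqrt\epsilon\le\frac\delta2+\Big(4f+2+\frac2\delta\Big)\frac{t+2f+1}{\log q}\le\frac{\lambda t}2+\delta\,,
\end{align}
and \eqref{eq:pad} follows.
\end{proof}

Apply the lemma $n$ times. In step $i$, take $\cN'=\Phi^{\otimes(i-1)}\otimes\cH^{\otimes(n-i)}$, and treat each member of the current ensemble separately. For every input $\rho$ of $\cH^{\otimes n}$, this produces an ensemble $\{p_Y(y),\rho^y_{A^n}\}$ with average $\rho_{A^n}$ such that
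\begin{align}
g_\lambda(\cH^{\otimes n},\rho)\ \ge\ n\big(\log|\cZ|-\lambda P-\delta\big)+\sum_yp_Y(y)\,g_\lambda(\Phi^{\otimes n},\rho^y)\,.
\label{eq:padn}
\end{align}

\subsection{Proof of Proposition~\ref{prop:main}}

\emph{Part (a).} The complement of $\cM$ is $\cH$. By \eqref{eq:IXGB}, the objective in $T_\kappa(\cM^{\otimes n})$ equals
\begin{align}
H(Z^n)-\sum_xp_X(x)\,g_\lambda(\cH^{\otimes n},\rho^x)\,.
\end{align}
Now \eqref{eq:Tup} follows from $H(Z^n)\le n\log|\cZ|$ and \eqref{eq:padn}.

For \eqref{eq:Clow}, use the single input $\psi_{A^n}\otimes\pi_K^{\otimes n}$, where the pure state $\psi$ attains $H_{\min}(\Phi^{\otimes n})$. Its entropy is $nP$, and
\begin{align}
I(G;Z^n)=nP-H(B^n|Z^n)\ge nP-H_{\min}(\Phi^{\otimes n})\,.
\end{align}

\emph{Part (b), upper bound.} Put $\nu=\beta-1$, $\theta=1/\ln q$, and $b=f+\log d_B+1$. Let $\rho$ be an input of $\cH^{\otimes n}$. Apply \eqref{eq:m2} to $Q_i$, given each value of $Z^{i-1}$. Since $\Delta(Q_i|Z^{i-1})\le\Delta(Q_i|Q^{i-1})$, the chain rule gives $\Delta(Z^n)\le\theta[\Delta(Q^n)+n]$. Also, $H(\rho)=H(B^nQ^n)\le H(Q^n)+n\log d_B$. Together, these yield
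\begin{align}
H(Z^n)\ge n\log|\cZ|-\theta\big[nP-H(\rho)\big]-n\theta b\,.
\label{eq:env}
\end{align}

Take $P$ so large that $\theta\le\frac12$, $\theta b\le\frac\delta2$, and $P\ge P_0\big(f,\frac1{2\nu},\frac\delta{2\nu}\big)$. Then \eqref{eq:padn} applies with $\lambda=(1-\theta)/\nu$ and with error $\delta/(2\nu)$. By \eqref{eq:env} and \eqref{eq:padn},
\begin{align}
\ell_\beta(\cH^{\otimes n},\rho)&=\nu H(Z^nB^n)+H(Z^n)-H(\rho)\nonumber\\
&\ge\nu\,g_\lambda(\cH^{\otimes n},\rho)+n\log|\cZ|-n\theta P-\frac{n\delta}2\nonumber\\
&\ge n\beta\log|\cZ|-nP-n\delta+\sum_yp_Y(y)\big[\nu H(\Phi^{\otimes n}(\rho^y))-H(\rho^y)\big]\,.
\end{align}
Apply this to each member of an ensemble. In \eqref{eq:Sell}, bound the entropy of the average output by $n\log|\cZ|+H(B^n)$. The objective is then at most
\begin{align}
nP+n\delta+\beta H(B^n)-\nu H(B^n|XY)+H(A^n|XY)\,.
\end{align}
The ensemble labeled by $(X,Y)$ has the same average on $A^n$ as the original one. Hence the last three terms add up to at most $J_\beta(\Phi^{\otimes n})$.

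\emph{Part (b), lower bound.} Given an ensemble $\{p_X,\rho^x_{A^n}\}$ for $\Phi^{\otimes n}$, use the inputs $\rho^x\otimes\pi_K^{\otimes n}$. By data processing and \eqref{eq:IGB},
\begin{align}
I(X;Z^nB^n)\ge I(X;B^n)\,,\qquad I(G;Z^nB^n|X)=nP+H(A^n|X)+H(B^n|Z^nX)\,.
\label{eq:ach}
\end{align}
It remains to show that $I(Z^n;B^n|X)\le n\delta$.

Put $L=Z^{i-1}B^nX$. The pad $K_i$ is maximally mixed and independent of $F_iL$. The projectors of a basis are linear combinations of the identity and the Pauli operators of its class. If all of those operators act nontrivially on $K_i$, then the result in that basis is uniform and independent of $L$. This fails for fewer than $4^f$ classes. For each of them, the deficit of the result is at most $\Delta(Q_i|L)=\Delta(F_i|L)\le2f$. By \eqref{eq:avg},
\begin{align}
I(Z^n;B^n|X)\le\sum_{i=1}^n\Delta(Z_i|Z^{i-1}B^nX)\le n\,\frac{2f\,4^f}{q+1}\,,
\end{align}
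which is at most $n\delta$ for large $P$. \qed

\subsection{Capacity Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
By \eqref{eq:ach}, the pair $\big(\frac1n\chi(\Phi^{\otimes n}),P\big)$ lies in $\cC(\cH)$ for every $n$. This gives the lower bound in \eqref{eq:embH}.

For the upper bound, note that $J_\beta(\Phi^{\otimes n})\le n\beta C(\Phi)+n\log(d_Ad_B)$. Use \eqref{eq:SJ} with error $1$. For large $P$, every pair $(R,P)\in\cC(\cH)$ then satisfies
\begin{align}
\beta R+P\le P+\beta C(\Phi)+\log(d_Ad_B)+1\,.
\end{align}
It suffices to fix $\beta>2$ with $\beta\delta\ge\log(d_Ad_B)+1$.

The lower bound in \eqref{eq:embM} follows from \eqref{eq:Clow}. For the upper bound, use \eqref{eq:Tup} with error $\delta/2$:
\begin{align}
C^{(1)}_{nP}(\cM^{\otimes n})\le n\kappa P+T_\kappa(\cM^{\otimes n})\le nP-H_{\min}(\Phi^{\otimes n})+n\lambda\log d_A+\frac{n\delta}2\,.
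\end{align}
It suffices to fix $\lambda\in(0,1)$ with $\lambda\log d_A\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:EB}]
Take $\Phi$ from Lemma~\ref{lem:seed} with $\lambda=1-\kappa$. Set $f=am$, $\delta=\gamma m/2$, and $P=\lceil P_0(f,\lambda,\delta)\rceil$. By \eqref{eq:Tup}, \eqref{eq:Clow} and \eqref{eq:seed},
\begin{align}
T_\kappa(\cM)&\le\lambda P-g_\lambda(\Phi)+\frac{\gamma m}2\,,\\
\tfrac12C^{(1)}_{2P}(\cM^{\otimes2})-\kappa P&\ge\lambda P-g_\lambda(\Phi)+\gamma m\,.
\end{align}
The gap is at least $\gamma m/2$.

The ratio $(2f+1)/\delta$ is bounded in $m$, so \eqref{eq:P0} gives $P=O(m)$. Thus $m\le\log|\cZ|\le2(f+P)+1=O(m)$, with constants that depend only on $\kappa$. This proves \eqref{eq:EBmain}. The two consequences follow from the definitions of $C_P$ and $T_\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Had}(b)]
Put $\nu=\beta-1>1$, and take $\Phi$ and $\Omega$ from Lemma~\ref{lem:seed} with $\lambda=1/\nu$. Let $H_{\max}$ be the largest output entropy of $\Phi$. The objective in \eqref{eq:J} equals $\beta H(B)-\nu\sum_xp_X(x)g_\lambda(\Phi,\rho^x)$. Hence
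\begin{align}
J_\beta(\Phi)\le\beta H_{\max}-\nu g_\lambda(\Phi)\,.
\label{eq:J1}
\end{align}

To make use of $\Omega$, we need an ensemble whose average output has nearly maximal entropy. We obtain one by pairing the channel uses at random. Random permutations were used in a similar way in \cite{Shor04}, and recently in \cite{Lami}.

Let $X$ be a uniformly random permutation of $\{1,\dots,n\}$. Over $2n$ uses, feed a copy of $\Omega$ into uses $i$ and $n+X(i)$, for each $i$. Then
\begin{align}
H(B^{2n}|X)=nH\big(\Phi^{\otimes2}(\Omega)\big)\,,\qquad H(A^{2n}|X)=0\,.
\end{align}
In the average output, each of the two halves has entropy $nH_{\max}$.

The average output is invariant under permutations of the second half alone. By Schur--Weyl duality, that half decomposes as $\bigoplus_\mu\mathcal U_\mu\otimes\mathcal V_\mu$. Here the $\mathcal V_\mu$ are inequivalent irreducible representations of the permutation group, and $\sum_\mu\dim\mathcal U_\mu\le(n+1)^{d_B^2}$ \cite{Harrow}. By Schur's lemma, the state is block diagonal in $\mu$, and in each block $\mathcal V_\mu$ is maximally mixed and independent of everything else.

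The second half can therefore be regenerated from the system $\bigoplus_\mu\mathcal U_\mu$. So the mutual information between the halves is at most $2d_B^2\log(n+1)$, and $H(B^{2n})\ge2nH_{\max}-O(\log n)$. By \eqref{eq:seed} and \eqref{eq:J1},
\begin{align}
\liminf_{n\to\infty}\frac1{2n}J_\beta(\Phi^{\otimes2n})\ge\beta H_{\max}-\frac\nu2H\big(\Phi^{\otimes2}(\Omega)\big)\ge J_\beta(\Phi)+\nu\gamma m\,.
\end{align}
Apply \eqref{eq:SJ} with $\delta=1$, at blocklengths $1$ and $2n$. For large $P$, we obtain $S^\infty_\beta(\cH)\ge S_\beta(\cH)+\nu\gamma m-2$. Since $m$ is arbitrary, the proof is complete.
\end{proof}

\section{Example}

For some Hadamard channels, the weights $\beta\le2$ determine the entire boundary. Consider a generalized dephasing channel, with $V\ket y=\ket y_B\ket{e_y}_E$ for an orthonormal basis of $\mathbb C^d$.

\begin{corollary}
Every generalized dephasing channel satisfies $\cC(\cN)=\cR(\cN)$. For the qubit channel $\cN(\rho)=(1-p)\rho+p\,\mathsf Z\rho\mathsf Z$, this region is the convex hull of
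\begin{align}
\bigcup_{0\le\alpha\le\frac12}\left\{(R,R'):\ \begin{array}{l}0\le R\le1-h_2(\alpha)\\[2pt]
0\le R'\le2h_2(\alpha)-h_2\Big(\frac12+\frac12\sqrt{1-16p(1-p)\alpha(1-\alpha)}\Big)\end{array}\right\}.
\label{eq:deph}
\end{align}
\end{corollary}

\begin{proof}
All of these sets are compact, convex, and closed under lowering the rates. It therefore suffices to compare support functions.

For $\beta\le2$, apply Theorem~\ref{thm:Had}(a). For $\beta\ge2$, we have $\ell_\beta\ge\ell_2=I(B;E)\ge0$ for every channel and input. Thus \eqref{eq:Sell}, applied to $\cN^{\otimes n}$, gives $S_\beta^\infty\le\beta\log d$. The uniform ensemble of basis states attains this value.

For the qubit channel, let $1\le\beta\le2$, and let $\rho$ have diagonal $(\alpha,1-\alpha)$. The channel is unital, so $H(\cN(\rho))\ge H(\rho)$. Together with $H(\rho)\le h_2(\alpha)$, this gives
\begin{align}
\ell_\beta(\cN,\rho)\ge H(\cN^c(\rho))-(2-\beta)h_2(\alpha)\,,
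\end{align}
with equality for diagonal $\rho$. The entropy $H(\cN^c(\rho))$ depends only on $\alpha$, and it is the subtracted term in the bound on $R'$ in \eqref{eq:deph}.

By \eqref{eq:Sell}, an equal mixture of a diagonal state and its bit flip is therefore optimal, since it also attains $H(B)=1$. Such ensembles give the corner points in \eqref{eq:deph}. The choices $\alpha=\frac12$ and $\alpha=0$ are optimal for $\beta\le1$ and $\beta\ge2$, respectively.
\end{proof}

As $\alpha\to0$, each guaranteed bit that is given up buys $2-4p(1-p)$ excess bits. Time division buys only $2-h_2(p)$. It is thus strictly suboptimal unless $p\in\{0,\frac12,1\}$, in line with the depolarizing examples of \cite{PDB,Pereg}.

\section{Summary and Discussion}

We have shown that the single-letter theorems of \cite{Pereg} and \cite{BHTW} both fail when the two channel classes are exchanged. For Hadamard channels, we found exactly which weighted rates remain single-letter throughout the class. We close with the reason for the asymmetry, its consequences, and the questions that remain.

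\subsection{Entanglement Breaking and Complementarity}

A pure input gives the output and the environment equal entropies. This is why additivity of the minimum output entropy passes from a channel to its complement. With assistance, the relevant inputs are mixed, and that symmetry is lost.

For an entanglement-breaking channel, the converse can condition on a classical variable that dominates the \emph{output}. For a Hadamard channel, it can condition on one that dominates the \emph{environment}. Unreliable assistance with $\beta>2$ calls for the first kind of variable, and limited assistance calls for the second. Our counterexamples use a single complementary pair of channels, each in the model that its structure does not suit.

\subsection{Single Letterization}

Theorem~\ref{thm:embed} says more than that two particular formulas fail. Its construction is explicit, with explicit error bounds. Any method that evaluates $\cC$ for all Hadamard channels would approximate the classical capacity of every channel. Any method that evaluates $C_P$ for all measurement channels would approximate the regularized minimum output entropy of every channel. Replacing the one-use formulas by other computable expressions is thus at least as hard as these general problems.

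\subsection{Limitations and Open Questions}

Our counterexamples have very large input dimension, and the constant $c$ in Theorem~\ref{thm:EB} is very small. They say nothing about specific low-dimensional channels. In particular, we do not decide whether the depolarizing region of \cite{Pereg} remains optimal at all noise levels.

We also do not know whether Theorem~\ref{thm:Had}(a) needs the Hadamard assumption. At the threshold, $S_2=\max[2H(B)-I(B;E|X)]$. If $S_\beta$ were additive for all channels when $1<\beta\le2$, then the corresponding part of the boundary of every capacity region would be single-letter.

\appendix
\section{Proof of Lemma~\ref{lem:seed}}
\label{app:seed}

The one-use estimate follows the method of Collins and Youn \cite{CollinsYoun}, and the two-use input is that of \cite{HaydenWinter,Hastings}. Finite-dimensional channels with unbounded violations appear in \cite{CLW}. We add a noiseless branch, in order to handle the term $\lambda H(\rho)$.

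\subsection{A Mixed-Unitary Channel}

Let $u_1,\dots,u_k$ be the generators of the free group, acting in the left regular representation. We use two published facts.
\begin{enumerate}
\item Haagerup's inequality \cite{Haagerup}: a linear combination of distinct reduced words of length two has operator norm at most three times the $\ell_2$ norm of its coefficients.
\item Strong convergence \cite{CollinsMale}: let $U_1,\dots,U_k$ be independent Haar unitaries of size $N\to\infty$. For every fixed polynomial in these matrices and their adjoints, with matrix coefficients, the norm converges almost surely to the norm of the same polynomial in $u_1,\dots,u_k$.
\end{enumerate}

The $u_i$ are permutation operators. By the triangle inequality, replacing matrix coefficients by their norms cannot decrease the operator norm. For $r\times r$ matrices $x_{ij}$, we thus have
\begin{align}
\Big\|\sum_{i,j}x_{ij}\otimes u_j^\dagger u_i\Big\|\le\sum_i\|x_{ii}\|+3\Big(\sum_{i\ne j}\|x_{ij}\|^2\Big)^{1/2}\le\sqrt{k+9}\,\Big(\sum_{i,j}\|x_{ij}\|^2\Big)^{1/2}.
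\end{align}
Fix $r$, and apply strong convergence on a fine finite net of the unit sphere of coefficients. This gives finite unitary matrices $O_1,\dots,O_k$ such that, for all $r\times r$ matrices $x_{ij}$,
\begin{align}
\Big\|\sum_{i,j}x_{ij}\otimes O_j^\dagger O_i\Big\|\le\sqrt{k+10}\,\Big(\sum_{i,j}\|x_{ij}\|^2\Big)^{1/2}.
\label{eq:finite}
\end{align}
The complex conjugates satisfy the same bound, and so do the direct sums $O_i\oplus\overline{O_i}$. These sums are real in a common basis. We may therefore assume that the $O_i$ are real orthogonal.

Choose such families $O^{(1)},\dots,O^{(m)}$ in turn, each time taking $r$ to be the product of the earlier dimensions. For $\mathbf i\in\{1,\dots,k\}^m$, put $O_{\mathbf i}=O^{(1)}_{i_1}\otimes\dots\otimes O^{(m)}_{i_m}$. Induction on $m$, using \eqref{eq:finite}, shows that for scalar coefficients,
\begin{align}
\Big\|\sum_{\mathbf i,\mathbf j}x_{\mathbf{ij}}O_{\mathbf j}^\dagger O_{\mathbf i}\Big\|\le(k+10)^{m/2}\|x\|_2\,.
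\label{eq:prod}
\end{align}

Define $\Psi(\rho)=k^{-m}\sum_{\mathbf i}O_{\mathbf i}\rho O_{\mathbf i}^\dagger$. Given a unit vector $\psi$, let $x_{\mathbf{ij}}$ be the complex conjugate of $\bra\psi O_{\mathbf j}^\dagger O_{\mathbf i}\ket\psi$. Taking the expectation in \eqref{eq:prod} gives $\|x\|_2^2\le(k+10)^m$. The purity of $\Psi(\psi)$ is $k^{-2m}\|x\|_2^2$, and the entropy is at least minus the logarithm of the purity. Hence
\begin{align}
H_{\min}(\Psi)\ge m\Big(\log k-\frac{10\log e}k\Big)\,.
\label{eq:s1}
\end{align}

Let $\Omega$ be the standard maximally entangled state of two inputs. It is a product over the $m$ factors, and its $l$th factor is fixed by $O_i^{(l)}\otimes O_i^{(l)}$. In each factor, $\Psi^{\otimes2}(\Omega)$ is therefore a mixture of one pure state of weight $1/k$ and $k^2-k$ pure states of weight $1/k^2$. The entropy of a mixture of pure states is at most that of its weights, so
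\begin{align}
H\big(\Psi^{\otimes2}(\Omega)\big)\le m\Big(2-\frac1k\Big)\log k\,,\qquad H\big((\Psi\otimes\mathrm{id})(\Omega)\big)\le m\log k\,.
\label{eq:s2}
\end{align}

\subsection{Adding a Noiseless Branch}

Put $\kappa=1-\lambda$, and define
\begin{align}
\Phi(\rho)=\lambda\proj0\otimes\rho+\kappa\proj1\otimes\Psi(\rho)\,.
\end{align}
This channel has $k^m+1\le2^{am}$ Kraus operators, where $a=\lceil\log(k+1)\rceil$. Its output entropy is
\begin{align}
H(\Phi(\rho))=h_2(\lambda)+\lambda H(\rho)+\kappa H(\Psi(\rho))\,.
\end{align}
Since $\Psi$ is unital, this is largest at the maximally mixed input, which is the marginal of $\Omega$ on either side. By \eqref{eq:s1},
\begin{align}
g_\lambda(\Phi)=h_2(\lambda)+\kappa H_{\min}(\Psi)\ge h_2(\lambda)+\kappa m\log k-\frac{10\kappa m\log e}k\,.
\end{align}
Summing over the four pairs of flags and using \eqref{eq:s2}, we get
\begin{align}
\tfrac12H\big(\Phi^{\otimes2}(\Omega)\big)&\le h_2(\lambda)+\lambda\kappa m\log k+\frac{\kappa^2m}2\Big(2-\frac1k\Big)\log k\nonumber\\
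&=h_2(\lambda)+\kappa m\log k-\frac{\kappa^2m\log k}{2k}\,.
\end{align}
Fix $k$ with $\ln k>20/\kappa$. Then \eqref{eq:seed} holds with $\gamma=\frac\kappa k\big(\frac\kappa2\log k-10\log e\big)>0$. \qed

\end{document}
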